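# A Direct Proof of the Second-Order Optimality Conditions of Rückmann and Shapiro

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rückmann and Shapiro obtained second-order necessary conditions, and a characterization of second-order growth of an associated max-function, for generalized semi-infinite programs with twice continuously differentiable data and nonempty, locally uniformly bounded index sets. They assume unique lower level multipliers, a lower level second-order condition, and an active index set which is either finite or, under linear independence and strict complementarity, a manifold near the relevant points. We prove both of their theorems by one short argument, based on Taylor's formula and the separation of a compact convex set from a ray. It uses no second-order derivative or epiregularity of the optimal value function and no stability theory for lower level solutions.

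**Mathematics Subject Classifications (2020):** 90C34, 90C46, 90C30.

**Key words:** generalized semi-infinite programming, second-order optimality conditions, second-order growth, separation.

## 1. Introduction

We study the *generalized semi-infinite program*

$$\text{Minimize } f(x)\ \text{ subject to }\ g(x,y)\le 0\ \text{ for all } y\in Y(x), \tag{1.1}$$

where $x\in\mathbb R^n$ and

$$Y(x):=\{y\in\mathbb R^k\mid h_i(x,y)=0,\ i=1,\dots,p,\quad h_j(x,y)\le0,\ j=p+1,\dots,q\}.$$

Feasibility of $x$ means $v(x)\le0$, where $v(x):=\sup_{y\in Y(x)}g(x,y)$ is the optimal value of the *lower level problem*.

Our aim is a self-contained proof of Theorems 4.1 and 4.2 of Rückmann and Shapiro [14], under their assumptions, which are recalled in Section 3. The proofs in [14] rest on the Lipschitz continuity, parabolic second-order differentiability and second-order epiregularity of $v$. The second-order properties are imported from [15] and [3, Theorem 4.139] when the active index set is finite, and from [16] and [3, Theorem 4.142] when it is a manifold. Multipliers are then obtained from linear, respectively linear semi-infinite, duality.

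That approach must control how fast lower level solutions move when $x$ is perturbed. We avoid this question. We normalize the displacements of $x$ and $y$ jointly, and keep the limits in which $y$ moves infinitely faster than $x$. All limits then lie in one compact set, and separating its convex hull from a ray gives the multipliers. The lower level second-order inequality enters only afterwards: it says that the extra limits contribute negative terms, which can be deleted. The same argument serves for finite sets and for manifolds.

Section 2 contains the separation argument, and Section 3 discusses the assumptions. The optimality conditions are proved in Section 4 and illustrated in Section 5.

Several ingredients are classical. Testing optimality along parabolas goes back to Ben-Tal [1]. Proposition 3.1(b) is a case of Robinson's stability theorem [13], proved here by minimizing a residual in the manner of Ioffe [6]. For the link between regularity and uniqueness of multipliers see [7]. The estimates of Proposition 4.1, and expansion of the Lagrangian at a nearest optimal point, are standard in perturbation analysis [2–4, 8, 15, 16]. A related homogenization occurs in Penot's projective second-order tangent sets [12]. Our contribution is to apply separation directly to the compact set (4.4), which makes the second-order sensitivity theory unnecessary.

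Among related papers, Hettich and Still [5] treat (1.1) by local reduction and also give a sufficient condition under weaker assumptions. The epiregularity approach is developed for bilevel problems in [9, 11]. Ma and Ye [10] derive second-order conditions for minimax problems with coupled constraints at a single pair $(x,y)$, with a Lipschitz-type bound on the motion of $y$ built into the notion of solution.

## 2. General Observations

We translate so that the feasible point under consideration is $x_0=0$ and $f(0)=0$. As in [14], we assume throughout that the constraint is active, $v(0)=0$. Norms are Euclidean. Put

$$\psi(x):=\max\{f(x),v(x)\}.$$

If $0$ is a local solution of (1.1), then $\psi\ge0$ near $0$, since a point with $\psi(x)<0$ is feasible and has $f(x)<0$. The *second-order growth condition* is

$$\psi(x)\ge c\|x\|^2\quad\text{for some } c>0\text{ and all } x\text{ near }0. \tag{2.1}$$

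The following alternative of Gordan type is the only duality we need.

**PROPOSITION 2.1.** *Let $\Gamma\subset\mathbb R^n\times\mathbb R$ be compact. Suppose that for every $w\in\mathbb R^n$ some $(u,\eta)\in\Gamma$ satisfies $u^Tw+\eta\ge0$. Then the convex hull of $\Gamma$ meets the ray $\{0\}\times\mathbb R_+$.*

*Proof.* Otherwise, strict separation of the compact convex hull from the ray gives $w$ and $\theta\ge0$ with $u^Tw+\theta\eta<0$ on $\Gamma$. By compactness this remains true when $\theta$ is slightly increased, so we may take $\theta>0$. Then $w/\theta$ violates the hypothesis. □

## 3. Assumptions

The first two assumptions are those of [14], and they are in force from now on.

**(A1)** The functions $f$, $g$ and $h=(h_1,\dots,h_q)$ are of class $C^2$.

**(A2)** For $x$ near $0$, the sets $Y(x)$ are nonempty and lie in a common bounded set.

Thus the supremum defining $v(x)$ is attained for $x$ near $0$, and the *active index set*

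$$K:=\{y\in Y(0)\mid g(0,y)=0\}$$

is nonempty and compact. Moreover, if $x_\nu\to0$, $y_\nu\in Y(x_\nu)$ and $\liminf g(x_\nu,y_\nu)\ge0$, then a subsequence of $y_\nu$ converges to a point of $K$.

Let $L(x,y,\alpha):=g(x,y)-\alpha^Th(x,y)$. A *Lagrange multiplier* at $y\in K$ is a vector $\alpha$ with $\nabla_yL(0,y,\alpha)=0$, and with $\alpha_j\ge0$ and $\alpha_jh_j(0,y)=0$ for $j>p$.

**(B1)** At each $y\in K$ there is exactly one Lagrange multiplier $\alpha(y)$.

For $y\in K$ define

$$
\begin{aligned}
I(y)&:=\{j>p\mid h_j(0,y)=0\},\qquad I_+(y):=\{j>p\mid \alpha_j(y)>0\},\\
D(y)&:=\{e\in\mathbb R^q\mid e_i=0\text{ if } i\le p\text{ or } i\in I_+(y),\ \ e_j\le0\text{ if } j\in I(y)\},\\
Z_d(y)&:=\{\zeta\in\mathbb R^k\mid h'(0,y)(d,\zeta)\in D(y)\},\\
a(y)&:=\nabla_xL(0,y,\alpha(y)),\\
Q_y(d,\zeta)&:=(d,\zeta)^T\nabla^2L(0,y,\alpha(y))\,(d,\zeta),\qquad
\xi_d(y):=\sup_{\zeta\in Z_d(y)}Q_y(d,\zeta).
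\end{aligned}
$$

The Jacobian $h'$ and the Hessian $\nabla^2L$ are taken with respect to $(x,y)$. The function $L(\cdot,\cdot,\alpha(y))$ has value $0$ and gradient $(a(y),0)$ at $(0,y)$. The *critical cone* is

$$C:=\{d\mid \nabla f(0)^Td\le0,\ \ a(y)^Td\le0\text{ for all } y\in K\},$$

and for $d\in C$ we put $K_d:=\{y\in K\mid a(y)^Td=0\}$.

**(B2)** For every $d\in C\setminus\{0\}$ and $\bar y\in K_d$, the set $K$ is, near $\bar y$, a $C^1$ submanifold of $\mathbb R^k$ on which $I(\cdot)$ and $I_+(\cdot)$ are constant. With $N(y)$ denoting its normal space at $y$,

$$Q_{\bar y}(0,\zeta)<0\quad\text{for all nonzero }\zeta\in Z_0(\bar y)\cap N(\bar y). \tag{3.1}$$

We first record two consequences of (B1).

**PROPOSITION 3.1.** *Assume* (B1), *let $\bar y\in K$, and put $D:=D(\bar y)$.*

(a) *The map $\alpha:K\to\mathbb R^q$ is continuous at $\bar y$.*

(b) *There is $\sigma>0$ such that, for all $(x,y,b)$ near $(0,\bar y,h(0,\bar y))$, some $y'$ satisfies*

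$$h(x,y')-b\in D,\qquad \sigma\|y'-y\|\le\operatorname{dist}(h(x,y)-b,D).$$

*Proof.* The polar cone $D^\circ$ consists of those $\beta$ with $\beta_j\ge0$ for $j\in I(\bar y)\setminus I_+(\bar y)$ and $\beta_j=0$ for the inactive inequalities. If $\beta\in D^\circ$ and $\sum_i\beta_i\nabla_yh_i(0,\bar y)=0$, then $\alpha(\bar y)+\varepsilon\beta$ is a Lagrange multiplier for small $\varepsilon>0$, so $\beta=0$. By compactness of the unit sphere there is $\sigma>0$ with

$$\Big\|\sum_i\beta_i\nabla_yh_i(x,y)\Big\|\ge2\sigma\|\beta\|\quad\text{for }\beta\in D^\circ\text{ and }(x,y)\text{ near }(0,\bar y). \tag{3.2}$$

(a) For $y\in K$ near $\bar y$ we have $\beta:=\alpha(y)-\alpha(\bar y)\in D^\circ$. By (3.2), $2\sigma\|\beta\|\le\|\nabla_yL(0,y,\alpha(\bar y))\|$, which tends to $0$ as $y\to\bar y$.

(b) Put $\rho(z):=\operatorname{dist}(h(x,z)-b,D)$, and let $y'$ minimize the coercive function $\rho(z)+\sigma\|z-y\|$. Then $\sigma\|y'-y\|\le\rho(y)$, so $y'$ is near $\bar y$. If $\rho(y')>0$, then $\rho$ is differentiable at $y'$, with gradient $\sum_i\beta_i\nabla_yh_i(x,y')$ for a unit vector $\beta\in D^\circ$. Minimality gives $\|\nabla\rho(y')\|\le\sigma$, contrary to (3.2). Hence $\rho(y')=0$. □

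We now recall the two settings of [14] and check that each implies (B1) and (B2).

**(F)** (Assumptions (A3)–(A5) of [14].) The set $K$ is finite, (B1) holds, and $Q_y(0,\zeta)<0$ for all $y\in K$ and all nonzero $\zeta\in Z_0(y)$.

Here (B2) is immediate, $K$ being a manifold of dimension zero.

**(M)** (Assumptions (A6)–(A9) of [14], required only for $d\neq0$.) At each $y\in K$, the gradients $\nabla_yh_i(0,y)$, $i\in\{1,\dots,p\}\cup I(y)$, are linearly independent. For every $d\in C\setminus\{0\}$ and every $\bar y\in Y_1(d):=\arg\max_{y\in K}a(y)^Td$:

- $I(\bar y)=I_+(\bar y)$;
- near $\bar y$, the set $K$ is a smooth submanifold of $\Theta:=\{y\mid h_i(0,y)=0,\ i\in\{1,\dots,p\}\cup I(\bar y)\}$;
- $Q_{\bar y}(0,\zeta)<0$ for all nonzero $\zeta\in N(\bar y)$ tangent to $\Theta$ at $\bar y$.

Each $y\in K$ maximizes $g(0,\cdot)$ over $Y(0)$, so linear independence and the Karush–Kuhn–Tucker theorem give (B1). Let $\bar y\in K_d$; then $\bar y\in Y_1(d)$ because $d\in C$. For $y\in K$ near $\bar y$, continuity of $\alpha$ and $h$ gives

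$$I_+(\bar y)\subset I_+(y)\subset I(y)\subset I(\bar y)=I_+(\bar y).$$

Since $Z_0(\bar y)$ is the tangent space of $\Theta$ at $\bar y$, (B2) follows.

## 4. The Second-Order Optimality Conditions

We need a second-order estimate from below, but only a first-order estimate from above. Neither uses (B2).

**PROPOSITION 4.1.** *Assume* (B1). *Let $\bar y\in K$, $t_\nu\downarrow0$ and $x_\nu/t_\nu\to d$. Then $Z_d(\bar y)\ne\emptyset$, and for each $\zeta\in Z_d(\bar y)$,*

$$v(x_\nu)\ge a(\bar y)^Tx_\nu+\tfrac12t_\nu^2Q_{\bar y}(d,\zeta)+o(t_\nu^2). \tag{4.1}$$

*If $y_\nu\in Y(x_\nu)$ and $y_\nu\to\bar y$, then*

$$g(x_\nu,y_\nu)\le t_\nu a(\bar y)^Td+o(t_\nu). \tag{4.2}$$

*Proof.* Write $\bar L:=L(\cdot,\cdot,\alpha(\bar y))$. Suppose that $(x,y)$ and $(x',y')$ are near $(0,\bar y)$, that $y\in Y(x)$, and that $h(x',y')-h(x,y)\in D(\bar y)$. Inactive inequalities remain inactive, and $\alpha(\bar y)$ is orthogonal to $D(\bar y)$. Hence

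$$y'\in Y(x'),\qquad g(x',y')-g(x,y)=\bar L(x',y')-\bar L(x,y). \tag{4.3}$$

For any $\zeta\in\mathbb R^k$, apply Proposition 3.1(b) to $(x_\nu,\bar y+t_\nu\zeta,h(0,\bar y))$. It gives $y_\nu'=\bar y+O(t_\nu)$ with $h(x_\nu,y'_\nu)-h(0,\bar y)\in D(\bar y)$. Every accumulation point of $(y_\nu'-\bar y)/t_\nu$ lies in $Z_d(\bar y)$, so this set is nonempty. If $\zeta\in Z_d(\bar y)$, the distance in Proposition 3.1(b) is $o(t_\nu)$, and so $y_\nu'=\bar y+t_\nu\zeta+o(t_\nu)$. By (4.3), $v(x_\nu)\ge g(x_\nu,y'_\nu)=\bar L(x_\nu,y_\nu')$. Taylor's formula now gives (4.1).

Next apply Proposition 3.1(b) to $(0,y_\nu,h(x_\nu,y_\nu))$. It gives $y_\nu'=y_\nu+O(t_\nu)$, which lies in $Y(0)$ by (4.3), so that $g(0,y_\nu')\le0$. By (4.3) and the mean value theorem,

$$g(x_\nu,y_\nu)\le\bar L(x_\nu,y_\nu)-\bar L(0,y_\nu')=t_\nu a(\bar y)^Td+o(t_\nu).\qquad\square$$

A *Fritz John family* $\lambda$ consists of points $y^1,\dots,y^m\in K$, $m\ge0$, and weights $\lambda_0,\dots,\lambda_m\ge0$ with sum one, such that

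$$\lambda_0\nabla f(0)+\sum_{\ell=1}^m\lambda_\ell\,a(y^\ell)=0.$$

For such a family put

$$H(\lambda,d):=\lambda_0\,d^T\nabla^2f(0)d+\sum_{\ell=1}^m\lambda_\ell\,\xi_d(y^\ell),$$

omitting terms of weight zero. We have $\xi_d>-\infty$ by Proposition 4.1, and we shall not need an upper bound on $\xi_d$.

**THEOREM 4.1.** *Assume* (A1), (A2), (B1), (B2), *and that a Fritz John family exists.*

(i) *If $\psi\ge0$ near $0$, in particular if $0$ is a local solution of* (1.1), *then for every $d\in C$ there is a Fritz John family $\lambda$ with $H(\lambda,d)\ge0$.*

(ii) *The growth condition* (2.1) *holds if and only if for every $d\in C\setminus\{0\}$ there is a Fritz John family $\lambda$ with $H(\lambda,d)>0$.*

*Proof.* (i) For $d=0$ any family will do, because $0\in Z_0(y)$. Let $d\in C\setminus\{0\}$ and define

$$
\begin{aligned}
P&:=\{(y,s,\zeta)\mid y\in K_d,\ \ s\ge0,\ \ \zeta\in Z_{sd}(y)\cap N(y),\ \ s+\|\zeta\|=1\},\\
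\Gamma&:=\big\{\big(\nabla f(0),\,d^T\nabla^2f(0)d\big)\big\}\cup\big\{\big(s^2a(y),\,Q_y(sd,\zeta)\big)\ \big|\ (y,s,\zeta)\in P\big\}.
\end{aligned}\tag{4.4}
$$

Since $\alpha$ is continuous, $K_d$ is compact. On $K_d$ the cone $D(y)$ is locally constant and $N(y)$ varies continuously. Hence $P$ and $\Gamma$ are compact.

We verify the hypothesis of Proposition 2.1. Fix $w$, take $t_\nu\downarrow0$, and put $x_\nu:=t_\nu d+\frac12t_\nu^2w$. If $\nabla f(0)^Tw+d^T\nabla^2f(0)d\ge0$, the first element of $\Gamma$ serves. Otherwise $f(x_\nu)<0$ for large $\nu$, because $\nabla f(0)^Td\le0$. Since $\psi(x_\nu)\ge0$, there are then $y_\nu\in Y(x_\nu)$ with $g(x_\nu,y_\nu)\ge0$. Along a subsequence $y_\nu\to\bar y\in K$, and (4.2) shows that $\bar y\in K_d$.

Let $z_\nu$ be a point of $K$ nearest to $y_\nu$. Then $z_\nu\to\bar y$, and $y_\nu-z_\nu\in N(z_\nu)$ for large $\nu$. Put $r_\nu:=t_\nu+\|y_\nu-z_\nu\|$. Along a further subsequence,

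$$t_\nu/r_\nu\to s,\qquad (x_\nu,\,y_\nu-z_\nu)/r_\nu\to(sd,\zeta),\qquad \zeta\in N(\bar y),\qquad s+\|\zeta\|=1.$$

Expand $L(\cdot,\cdot,\alpha(z_\nu))$ at $(0,z_\nu)$. The Hessians at the intermediate points converge to $\nabla^2L(0,\bar y,\alpha(\bar y))$, and $a(z_\nu)^Td\le0$. Therefore

$$
\begin{aligned}
0&\le g(x_\nu,y_\nu)+\sum_i\big(-\alpha_i(z_\nu)h_i(x_\nu,y_\nu)\big)\\
&=a(z_\nu)^Tx_\nu+\tfrac12r_\nu^2Q_{\bar y}(sd,\zeta)+o(r_\nu^2)\\
&\le\tfrac12r_\nu^2\big[s^2a(\bar y)^Tw+Q_{\bar y}(sd,\zeta)\big]+o(r_\nu^2).
\end{aligned}\tag{4.5}
$$

So the bracket is nonnegative, and it remains to check that $\zeta\in Z_{sd}(\bar y)$. For $i\le p$ and for $i\in I(\bar y)=I(z_\nu)$ we have $h_i(0,z_\nu)=0$, whence

$$h_i(x_\nu,y_\nu)/r_\nu\to\nabla h_i(0,\bar y)^T(sd,\zeta).$$

This limit is zero for $i\le p$ and nonpositive for $i\in I(\bar y)$. Every summand in the first line of (4.5) is nonnegative, and hence is $O(r_\nu^2)$. So the limit is also zero for $i\in I_+(\bar y)$. Thus $(\bar y,s,\zeta)\in P$, as required.

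Proposition 2.1 now gives finitely many $(y^\ell,s_\ell,\zeta^\ell)\in P$ and weights $\mu_0\ge0$, $\mu_\ell>0$ with sum one, such that

$$\mu_0\nabla f(0)+\sum_\ell\mu_\ell s_\ell^2\,a(y^\ell)=0,\qquad
\mu_0\,d^T\nabla^2f(0)d+\sum_\ell\mu_\ell\,Q_{y^\ell}(s_\ell d,\zeta^\ell)\ge0. \tag{4.6}$$

By (3.1), a term with $s_\ell=0$ contributes zero to the equation and a negative number to the inequality. Such terms therefore cannot carry all the weight, and (4.6) survives their deletion. For the other terms $\zeta^\ell/s_\ell\in Z_d(y^\ell)$, so

$$Q_{y^\ell}(s_\ell d,\zeta^\ell)\le s_\ell^2\,\xi_d(y^\ell).$$

Dividing the numbers $\mu_0$ and $\mu_\ell s_\ell^2$ by their sum, which is positive, we obtain a Fritz John family with $H(\lambda,d)\ge0$.

(ii) Suppose (2.1) holds. Following a familiar device, subtract $c\|x\|^2$ from both $f$ and $g$. This preserves the assumptions, the cone $C$ and the Fritz John families. It lowers $\psi$ by $c\|x\|^2$ and $H(\lambda,d)$ by $2c\|d\|^2$. Part (i) thus gives, for every $d\in C$, a family with $H(\lambda,d)\ge2c\|d\|^2$.

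Conversely, suppose the condition on $H$ holds but (2.1) fails. Then there are $x_\nu$ with $t_\nu:=\|x_\nu\|\downarrow0$, $x_\nu/t_\nu\to d\ne0$ and $\psi(x_\nu)\le o(t_\nu^2)$. Dividing by $t_\nu$ and using (4.1), we find $d\in C$. Choose a Fritz John family and vectors $\zeta^\ell\in Z_d(y^\ell)$ with

$$\kappa:=\lambda_0\,d^T\nabla^2f(0)d+\sum_{\ell=1}^m\lambda_\ell\,Q_{y^\ell}(d,\zeta^\ell)>0.$$

Expand $f$ and apply (4.1) at each $y^\ell$. The terms linear in $x_\nu$ cancel, leaving

$$\psi(x_\nu)\ge\lambda_0f(x_\nu)+\sum_{\ell=1}^m\lambda_\ell\,v(x_\nu)\ge\tfrac12\kappa t_\nu^2+o(t_\nu^2),$$

a contradiction. □

It remains to match the formulation of [14], where the critical cone is defined through the directional derivative of $\psi$.

**COROLLARY 4.1** ([14, Theorems 4.1 and 4.2]). *Assume* (A1), (A2), *either* (F) *or* (M), *and that a Fritz John family exists. Then $C=\{d\mid\psi'(0,d)=0\}$, and assertions* (i) *and* (ii) *of Theorem* 4.1 *hold with the points $y^\ell$ taken in $Y_1(d)$.*

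*In case* (F), *let $\Lambda^*$ be the set of Fritz John weights on the full list $K=\{y^1,\dots,y^m\}$. Then $\sup_{\lambda\in\Lambda^*}H(\lambda,d)\ge0$ on $C$ if $0$ is a local solution of* (1.1), *and this supremum is positive on $C\setminus\{0\}$ if and only if* (2.1) *holds.*

*Proof.* By (4.1), $\liminf_{t\downarrow0}v(td)/t\ge\max_{y\in K}a(y)^Td$. Hence, for any $t_\nu\downarrow0$, lower level maximizers at $t_\nu d$ have a subsequence converging to a point of $K$, and (4.2) gives the matching upper bound. Thus

$$\psi'(0,d)=\max\Big\{\nabla f(0)^Td,\ \max_{y\in K}a(y)^Td\Big\}.$$

This is nonnegative because a Fritz John family exists, so it vanishes exactly on $C$.

Theorem 4.1 applies by Section 3. Multiplying the Fritz John equation by $d\in C$ gives a vanishing sum of nonpositive terms, so every point of positive weight lies in $K_d\subset Y_1(d)$. In case (F), merge repeated points and give weight zero to the missing ones. □

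*Remark 4.1.* The sufficiency part of Theorem 4.1(ii) uses only (A1), (A2) and (B1). Inequality (3.1) is used once, to delete terms from (4.6).

*Remark 4.2.* The second-order differentiability and epiregularity of $v$ stated in [14, Propositions 4.1 and 4.2] are of independent interest. They are neither used nor reproved here.

## 5. Examples

In both examples $f(x)=-x_2+\gamma x_1^2$ on $\mathbb R^2$ and $a(y)=(0,1)$ on $K$. Hence $C=\mathbb R\times\{0\}$, and every Fritz John family has $\lambda_0=\frac12$. The first example has infinitely many active indices.

**EXAMPLE 5.1.** Let $\varphi(y):=y_1^2+y_2^2-1$, $g(x,y):=y_3$ and

$$Y(x):=\{y\in\mathbb R^3\mid y_3-x_2-2x_1y_1\varphi(y)+\varphi(y)^2\le0,\ \ \|y\|^2-4\le0\}.$$

Then $K$ is the unit circle in the plane $y_3=0$, and $\alpha(y)=(1,0)$. For $d\in C$ we have $Z_d(y)=\{\zeta\mid\zeta_3=0\}$ and

$$Q_y(d,\zeta)=8d_1y_1\tau-8\tau^2,\qquad\tau:=y_1\zeta_1+y_2\zeta_2.$$

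Since $Z_0(y)\cap N(y)=\mathbb Ry$, assumption (B2) holds. We find $\xi_d(y)=2y_1^2d_1^2$, so the largest value of $H(\lambda,d)$ is $(\gamma+1)d_1^2$. Therefore (2.1) holds exactly when $\gamma>-1$.

The second example shows that, without (3.1), the terms with $s=0$ can carry all the weight.

**EXAMPLE 5.2.** Let $\gamma=-\frac12$, $Y(x):=\{y\in\mathbb R\mid y^2-1\le0\}$ and $g(x,y):=x_2+2x_1y^3-y^6$. Near $0$ we have $v(x)=x_2+x_1^2$. Thus $f(x)\ge\frac12x_1^2$ at nearby feasible points, and $0$ is a local solution.

Here $K=\{0\}$ and $Q_0\equiv0$, so all assumptions of Theorem 4.1 except (3.1) hold. For $d=(1,0)$, the relations (4.6) are solvable, but only with $\mu_0=0$ and all $s_\ell=0$. Indeed, $H(\lambda,d)=-\frac12$ for every Fritz John family, so the necessary condition fails.
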